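# An integral test on the mixing rate for nonparametric quantile prediction of non-stationary spatial processes

Claude

*Autonomous unpublished manuscript*

*Un critère intégral sur le taux de mélange pour la prévision non paramétrique des quantiles de processus spatiaux non stationnaires*

**Abstract.** A bounded, locally identically distributed random field on $\mathbb Z^N$, finite-valued or with Hölder conditional densities, is observed at independently selected sites. We ask whether a predictor that does not know the law can match the conditional quantile given *all* the observations, uniformly over the fields that are $\alpha$-mixing at a given rate $\varphi(t)=O(t^{-\mu})$, $\mu>N$. With the excess risk averaged over the sites and the sampling intensity, this is possible if and only if $\int_1^\infty t^{-N-1}\log(1/\varphi(t))\,dt=\infty$. A two-kernel estimator then succeeds. Thus polynomial $\alpha$-mixing is never enough, and exponential $\alpha$-mixing is enough only for $N=1$. The same test decides whether the entropy per site is continuous on the classes of stationary finite-valued fields with mixing rate $\varphi$.

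**Résumé.** Un champ borné sur $\mathbb Z^N$, localement identiquement distribué, à valeurs dans un ensemble fini ou à densités conditionnelles höldériennes, est observé en des sites tirés indépendamment. Pour un taux de mélange fort $\varphi(t)=O(t^{-\mu})$, $\mu>N$, l'excès de risque minimax, moyenné sur les sites et l'intensité d'échantillonnage, tend vers zéro sur toutes ces classes de champs si et seulement si l'intégrale ci-dessus diverge.

**Mathematical subject classification (2020).** 62M30, 62G08, 60G60, 94A17.

## 1. Introduction

For the check loss, the best prediction of a missing value of a spatial process is its conditional quantile given everything that was observed. Nonparametric spatial statistics works with a simpler object: the conditional mean or quantile given a vector of fixed dimension, made of covariates or of a few neighbouring values.

For stationary fields, this approach was developed by Biau and Cadre [2] for the mean, and by Hallin et al. [7] and Dabo-Niang and Thiam [5] for quantiles. Dabo-Niang et al. [4] treated locally identically distributed fields by adding a kernel on the locations. Kanga, Hili and Dabo-Niang [11], whose note is our starting point, carried this over to quantiles under polynomial $\alpha$-mixing. Mixing makes distant sites nearly independent of the target. It does not say that they remain so once the nearby sites are known. These works therefore leave open whether their predictors can come close to the best one, even with more and more neighbours.

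In kriging, the irrelevance of distant data is called the screening effect (Stein [16]). For a fixed stationary time series, the conditional law given the whole past can be learned (Ornstein [14], Morvai et al. [13]). That convergence is not uniform, and uniformity is needed when the law changes with the sample size. Sharan et al. [15] showed that a short memory suffices when past and future have bounded mutual information. El Alaoui and Montanari [6] proved that local rules are nearly optimal in graphical models on amenable graphs, for almost every proportion of revealed sites. These last two results rest on an information bound that $\alpha$-mixing does not directly provide. For pure quantum states in one dimension, Brandão and Horodecki [3] derived such a bound from exponential decay of correlations.

This note finds the exact condition on the $\alpha$-mixing rate, in every dimension, under the assumptions of Section 2. The boundary lies at rates close to $\exp(-t^N/\log t)$. On the fast side, a version of the estimator of [11] is asymptotically optimal, on average over sites and sampling intensities. On the slow side, there are fields that no predictor can tell from noise, but whose missing values can almost all be recovered from a small proportion of the sites by someone who knows the law.

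Several ideas are borrowed. Integration over the sampling intensity is the area theorem of coding theory [1], used as in [6]. The packing in Lemma 7 is a sparse relative of the "Swiss cheese" of Lieb and Lebowitz [12]. Hastings [8, 9] used expanders and random hierarchies to combine weak correlations with large entropy in quantum states. Lemma 10 combines a computation of leftover-hash type [10] with the linear independence argument of Zyablov and Pinsker [18].

Section 2 defines the predictor and states the results. Section 3 contains the proofs.

## 2. A kernel quantile predictor

Let $Z_{\mathbf i}=(X_{\mathbf i},Y_{\mathbf i})$, $\mathbf i\in\mathbb Z^N$, take values in $[0,1]^d\times[0,1]$, with $d\ge1$. Its law may depend on $n$. Distances are taken in the maximum norm, $B_r=\{\mathbf h\in\mathbb Z^N:\|\mathbf h\|\le r\}$, and $Z_E=(Z_{\mathbf i})_{\mathbf i\in E}$. We write $H$ for entropy and $I$ for mutual information.

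The random set $\mathcal O$ contains each site with probability $p\in(0,1]$, independently of the other sites and of $Z$. The field is observed on $\mathcal O_n=\mathcal O\cap\mathcal I_n$, where $\mathcal I_n=\{1,\dots,n\}^N$. The data for predicting $Y_{\mathbf i}$ are
$$\mathcal D_{\mathbf i}=\big(X_{\mathbf i},\ \mathcal O_n\setminus\{\mathbf i\},\ Z_{\mathcal O_n\setminus\{\mathbf i\}}\big).$$
A predictor $t$ is a family of measurable functions $t_{\mathbf i}(\mathcal D_{\mathbf i})\in[0,1]$. Fix a level $\tau\in(0,1)$ and let $\ell(u)=u(\tau-1_{\{u<0\}})$. The risk of $t$ is
$$R(t,p)=n^{-N}\sum_{\mathbf i\in\mathcal I_n}\mathbb E\,\ell(Y_{\mathbf i}-t_{\mathbf i}).\tag{1}$$
Its minimum $R^*(p)$ is attained by the *oracle*, the conditional $\tau$-quantile of $Y_{\mathbf i}$ given $\mathcal D_{\mathbf i}$.

Let $[z]_k$ be the dyadic cube of side $2^{-k}$ containing $z$, and put $r_n=\lceil(\log n)^{1/(2N+2)}\rceil$. The *pattern* $W_{\mathbf j}$ consists of $[X_{\mathbf j}]_{r_n}$ and of one entry for each $\mathbf h\in B_{r_n}\setminus\{0\}$. This entry is $[Z_{\mathbf j+\mathbf h}]_{r_n}$ if $\mathbf j+\mathbf h\in\mathcal O_n$, and a blank otherwise. With $K=1_{(1/2,1]}$, set
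$$\hat F_{\mathbf i}(y)=\frac{\sum_{\mathbf j\in\mathcal O_n}1_{\{W_{\mathbf j}=W_{\mathbf i}\}}K(\|\mathbf i-\mathbf j\|/\sqrt n)\,1_{\{Y_{\mathbf j}\le y\}}}{\sum_{\mathbf j\in\mathcal O_n}1_{\{W_{\mathbf j}=W_{\mathbf i}\}}K(\|\mathbf i-\mathbf j\|/\sqrt n)},\qquad \hat t_{\mathbf i}=\inf\{y:\hat F_{\mathbf i}(y)\ge\tau\},\tag{2}$$
and $\hat t_{\mathbf i}=0$ if the denominator vanishes. We take $n$ so large that $r_n<\sqrt n/4$. Then $\hat t_{\mathbf i}$ is a function of $\mathcal D_{\mathbf i}$.

### 2.1. Assumptions

Let $\alpha(E,E')$ be the supremum of $|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$ over $A\in\sigma(Z_E)$ and $A'\in\sigma(Z_{E'})$. Let $\rho(E,E')$ be the maximal correlation between functions of $Z_E$ and of $Z_{E'}$, so that $\alpha\le\rho$.

Fix a nonincreasing $\varphi:[0,\infty)\to[0,1]$ and $\gamma\in(0,1]$. For $C\ge1$, let $\mathcal P_n(C)$ be the class of laws satisfying the following conditions.

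**(H₁)** For all finite sets $E,E'$,
$$\alpha(E,E')\le C\min(|E|,|E'|)\,\varphi(\operatorname{dist}(E,E')).$$

**(H₂)** There is a product probability measure $\lambda=\lambda_X\otimes\lambda_Y$ such that the conditional law of each $Z_{\mathbf i}$ given all the other sites has, almost surely, a $\lambda$-density $f$ with $|f(z)-f(z')|\le C\|z-z'\|^\gamma$ on the support of $\lambda$.

**(H₃)** For $\mathbf i,\mathbf j\in\mathcal I_n$ and $r\ge1$, the laws of $Z_{\mathbf i+B_r}$ and $Z_{\mathbf j+B_r}$ are within total variation distance $Cr^{N+1}(\|\mathbf i-\mathbf j\|/n)^\gamma$.

**Remark 1.** (H₁) is the mixing condition of [11], with the size factor of their hypothesis (H₇). The two sets are arbitrary, even when $N=1$. (H₂) covers Hölder Lebesgue densities. It also holds for every field with values in a given finite set, if $C$ is large. (H₃) says that the vectors of neighbouring values are locally identically distributed.

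### 2.2. Main results

The test is the condition
$$\int_1^\infty\frac{\log(1/\varphi(t))}{t^{N+1}}\,dt=\infty,\tag{3}$$
with $\log(1/0)=\infty$.

**Theorem 2.** *Assume (3), and that $\varphi(t)=O(t^{-\mu})$ for some $\mu>N$. For every $C$, the predictor (2) satisfies*
$$\lim_{n\to\infty}\ \sup_{\mathcal P_n(C)}\int_0^1\big(R(\hat t,p)-R^*(p)\big)\,dp=0.\tag{4}$$
*Moreover, for all $0<p'<p\le1$,*
$$\limsup_{n\to\infty}\ \sup_{\mathcal P_n(C)}\big(R(\hat t,p)-R^*(p')\big)\le0.\tag{5}$$

When (3) fails, even a predictor that sees all the other sites cannot match an oracle that sees a small proportion of them.

**Theorem 3.** *Assume that (3) fails, and let $\varepsilon,p_0\in(0,1)$. There is $C$ such that, for all large $n$, some finitely supported prior $\pi_n$ on $\mathcal P_n(C)$ satisfies*
$$\int R^*(p_0)\,d\pi_n\le\varepsilon,\qquad \int R(t,p)\,d\pi_n\ge\tfrac12\min(\tau,1-\tau)-\varepsilon$$
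*for every predictor $t$ and every $p\in(0,1]$. The fields in the support of $\pi_n$ are finite-valued and satisfy the stronger mixing condition*
$$\rho(E,E')\le C\varphi(\operatorname{dist}(E,E'))\quad\text{for all finite }E,E'.\tag{6}$$

Observations can always be discarded, so $R^*$ is nonincreasing in $p$. The two theorems therefore give the following equivalence.

**Corollary 4.** *Let $\varphi(t)=O(t^{-\mu})$ with $\mu>N$. Then*
$$\inf_t\ \sup_{\mathcal P_n(C)}\int_0^1\big(R(t,p)-R^*(p)\big)\,dp\longrightarrow0\quad\text{for every }C$$
*if and only if (3) holds.*

No polynomial rate satisfies (3). An exponential rate satisfies it only for $N=1$. A rate equal to $\exp(-t^N/\log^at)$ for large $t$ satisfies it exactly when $a\le1$.

The threshold is also present for stationary fields. Let $\mathcal S(q,C)$ be the class of strictly stationary fields with values in $\{1,\dots,q\}$ that satisfy (H₁). Their entropy per site is $h=\lim_r H(Z_{B_r})/|B_r|$.

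**Theorem 5.**

(i) *If (3) holds, the limit defining $h$ is uniform on each $\mathcal S(q,C)$. Hence $h$ is weakly continuous on this class.*

(ii) *If (3) fails, there are $q$, $C$ and $c>0$ with the following property. For every $m$, some field in $\mathcal S(q,C)$ satisfies (6), has independent uniform values on any $m$ sites, and has $h\le(1-c)\log q$. For this field, the mean entropy of $Z_0$ given $Z_{\mathcal O\setminus\{0\}}$ is at most $p^{-1}(1-c)\log q$.*

**Remark 6.** (a) If (H₁) holds with the $\beta$-mixing coefficient in place of $\alpha$, then Theorem 2 is true without (3); see the end of the proof of Lemma 7. So at polynomial rates the two mixing conditions give opposite answers.

(b) One cannot in general take $p'=p$ in (5). Let $X\equiv0$, and let the $Y_{\mathbf i}$ be fair bits conditioned on the parity of their sum over $\mathcal I_n$. For either parity, the assumptions hold with $\varphi=1_{[0,1]}$. At $p=1$ the oracle makes no error, while the average of the two laws is white noise.

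## Conclusion

Under (H₁)–(H₃), and for the averaged excess risk, condition (3) determines which $\alpha$-mixing rates $O(t^{-\mu})$, $\mu>N$, allow model-free prediction to match the conditional quantile given all the data. In dimension two or more, the usual polynomial and exponential rates do not. The optimality of a local predictor must then rest on a further hypothesis, such as $\beta$-mixing. We have not determined the rate of convergence in (4), nor treated the case $p'=p<1$ in (5).

## 3. Proofs

**Proof of Theorem 2.** Let $R^{\rm loc}(p)$ be the least risk among predictors for which each $t_{\mathbf i}$ is a function of $W_{\mathbf i}$. It is nonincreasing in $p$ and at least $R^*(p)$. Put
$$\Delta_n=\sup_{\mathcal P_n(C)}\int_0^1\big(R^{\rm loc}(p)-R^*(p)\big)\,dp .$$
Lemma 8 gives $\Delta_n\to0$. Lemma 9 gives $R(\hat t,p)\le R^{\rm loc}(p)+\varepsilon_n/p$ with $\varepsilon_n\to0$. So the integral in (4) is at most $\Delta_n+\int_0^1\min(1,\varepsilon_n/p)\,dp$, which tends to $0$.

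For $u\in[p',p]$, monotonicity gives $R^{\rm loc}(p)-R^*(p')\le R^{\rm loc}(u)-R^*(u)$. Averaging over $u$,
$$R(\hat t,p)-R^*(p')\le\frac{\varepsilon_n}p+\frac{\Delta_n}{p-p'},$$
which proves (5). □

**Lemma 7.** *Assume (H₁) and (3). Let $\tilde Z_{\mathbf i}$ be a function of $Z_{\mathbf i}$ with at most $q$ values, $q\ge2$. There is a sequence $\delta(s)\to0$, depending only on $N,q,C,\varphi$, such that*
$$I(\tilde Z_B;Z_{B^c})\le\delta(s)|B|$$
*for every cube $B$ of side $s$.*

**Proof.** *Step 1: small isolated sets.* By approximation, (H₁) extends to infinite $E'$. Suppose that $\operatorname{dist}(E,E')\ge t$ and $q^{3|E|}\varphi(t)\le1$. For each value $u$,
$$\mathbb E\big|\mathbb P(\tilde Z_E=u\mid Z_{E'})-\mathbb P(\tilde Z_E=u)\big|\le2\alpha(E,E').$$
So the mean total variation distance between the conditional and unconditional laws of $\tilde Z_E$ is at most $C|E|q^{-2|E|}$. By Fano's inequality, two laws on $Q$ points at distance $\delta$ have entropies within $\delta\log Q+\log2$. Hence
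$$I(\tilde Z_E;Z_{E'})\le C|E|^2q^{-2|E|}\log q+\log2\le C+1.\tag{7}$$

*Step 2: almost filling $B$ with such sets.* Fix an integer $L\ge4$. Let $a_k$ be the largest integer $a\le L^k$ with $q^{3a^N}\varphi(L^k)\le1$. Condition (3) forces $\varphi\to0$, so $a_k\uparrow\infty$. By monotonicity of $\varphi$, it also gives $\sum_kL^{-kN}\log(1/\varphi(L^k))=\infty$. Therefore the numbers
$$w_k=\big(a_k/(2L^k)\big)^N\le1/2$$
have infinite sum. Choose $k_0$ with $a_{k_0}\ge L$, and then $k_1$ with $\prod_{k=k_0}^{k_1}(1-w_k)\le1/L$.

For $k_0\le k\le k_1$, the *cubes of level $k$* are
$$\xi_k+2L^k\mathbf z+\{0,\dots,a_k-1\}^N,\qquad\mathbf z\in\mathbb Z^N,$$
where the $\xi_k$ are independent and uniform on $\{0,\dots,2L^k-1\}^N$. Cubes of level $k$ are more than $L^k$ apart, and they cover a given site with probability $w_k$. *Keep* such a cube if it is at distance at least $L^k$ from $B^c$ and from all cubes of higher levels.

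Let $\mathbf i\in B$ be at distance at least $2L^{k_1}$ from $B^c$. It lies in some cube with probability at least $1-1/L$. Condition on the highest level covering $\mathbf i$ being $k$. Its cube of level $k$ is discarded only if $\mathbf i$ is within $2L^k$ of a cube of some level $j>k$. For a given $j$, this has conditional probability at most
$$\frac1{1-w_j}\cdot\frac{(a_j+4L^k)^N-a_j^N}{(2L^j)^N}\le4NL^{k-j}.$$
The sum over $j>k$ is at most $8N/L$. For large $s$, the sites closer than $2L^{k_1}$ to $B^c$ form a proportion at most $1/L$ of $B$. So for some choice of the $\xi_k$, the kept cubes miss at most $(8N+2)|B|/L$ sites of $B$.

*Step 3: the chain rule.* List the kept cubes $E_1,E_2,\dots$ by decreasing level. They are disjoint, so there are at most $|B|/L$ of them. If $E_m$ has level $k$, it is at distance at least $L^k$ from $B^c\cup E_1\cup\dots\cup E_{m-1}$. By (7),
$$I(\tilde Z_{\cup_mE_m};Z_{B^c})\le\sum_mI\big(\tilde Z_{E_m};Z_{B^c\cup E_1\cup\dots\cup E_{m-1}}\big)\le(C+1)|B|/L.$$
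Each remaining site adds at most $\log q$. Since $L$ is arbitrary, the lemma follows.

For Remark 6(a), use instead the single set $E$ of sites at distance at least $s/L$ from $B^c$. The mean total variation distance of Step 1 is at most the $\beta$-mixing coefficient, hence at most $Cs^N\varphi(s/L)\to0$. Thus $I(\tilde Z_E;Z_{B^c})=o(|B|)$, while $|B\setminus E|\le2N|B|/L$. The proof of Theorem 2 uses (3) only through this lemma. □

**Lemma 8.** *Under (3), $\Delta_n\to0$.*

**Proof.** Fix $k$, and put $\tilde Z_{\mathbf i}=[Z_{\mathbf i}]_k$ and $\eta=2C2^{-k\gamma}$. Let $f$ be the density in (H₂), and let $\bar f$ be its $\lambda$-average on each dyadic cube of side $2^{-k}$. Integrating over $\{\bar f>0\}$,
$$\int f\log\frac f{\bar f}\,d\lambda\le\int\frac{(f-\bar f)^2}{\bar f}\,d\lambda\le C2^{-k\gamma}\int\frac{|f-\bar f|}{\bar f}\,d\lambda\le\eta.$$
By convexity of the Kullback–Leibler divergence, every function $V$ of $\mathcal O$ and of the sites other than $\mathbf i$ then satisfies
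$$I(Z_{\mathbf i};V\mid\tilde Z_{\mathbf i})\le\mathbb E\,\mathrm{KL}\big(\mathcal L(Z_{\mathbf i}\mid\tilde Z_{\mathbf i},V)\,\big\|\,\lambda(\cdot\mid\tilde Z_{\mathbf i})\big)\le\eta.\tag{8}$$

Let $B\subset\mathcal I_n$ be a cube of side $s$. For $\mathbf i\in B$, put $S=(\mathcal O\cap B)\setminus\{\mathbf i\}$ and
$$g_{\mathbf i}(p)=\mathbb E_S\big[H(\tilde Z_{\mathbf i}\mid\tilde Z_S)-H(\tilde Z_{\mathbf i}\mid Z_S,Z_{B^c})\big]\ge0 .$$
When $p$ is uniform on $[0,1]$, $S$ is distributed as the set of predecessors of $\mathbf i$ in a uniformly random ordering of $B$. For a fixed ordering, the first entropies add up to $H(\tilde Z_B)$. For the second ones, put $H_m=H(\tilde Z_{\ge m}\mid Z_{<m},Z_{B^c})$. Then
$$H_m-H_{m+1}=H(\tilde Z_m\mid Z_{<m},Z_{B^c})+I(Z_m;\tilde Z_{>m}\mid\tilde Z_m,Z_{<m},Z_{B^c}),$$
and the last term is at most $\eta$ by (8). So the second entropies add up to at least $H(\tilde Z_B\mid Z_{B^c})-\eta|B|$. Lemma 7, with $q=2^{k(d+1)}$, now gives
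$$\sum_{\mathbf i\in B}\int_0^1g_{\mathbf i}(p)\,dp\le(\delta(s)+\eta)|B|.\tag{9}$$

Put $V=(\mathcal O\setminus\{\mathbf i\},Z_S,Z_{B^c})$ and $U=(S,\tilde Z_S)$. Let $P$ be the law of $(V,Z_{\mathbf i})$. Define $P'$ by keeping the law of $V$, drawing $\tilde Z_{\mathbf i}$ from its conditional law given $U$, and drawing $Z_{\mathbf i}$ from $\lambda(\cdot\mid\tilde Z_{\mathbf i})$. By the chain rule and (8),
$$\mathrm{KL}(P\|P')\le g_{\mathbf i}(p)+\eta.$$

Since $\lambda$ is a product, the $P'$-conditional law of $Y_{\mathbf i}$ given $(X_{\mathbf i},V)$ depends only on $([X_{\mathbf i}]_k,U)$. Its $\tau$-quantile is therefore a function of $W_{\mathbf i}$ once $r_n\ge\max(k,s)$. Under $P'$, this quantile does at least as well as every function of $(X_{\mathbf i},V)$, including the oracle. The loss lies in $[0,1]$, so by Pinsker's inequality its excess risk under $P$ is at most $\sqrt{2(g_{\mathbf i}(p)+\eta)}$.

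Disjoint cubes of side $s$ cover all but a proportion $Ns/n$ of $\mathcal I_n$. By (9) and Jensen's inequality,
$$\limsup_n\Delta_n\le\sqrt{2\delta(s)+4\eta}.$$
Let $s\to\infty$ and then $k\to\infty$. □

**Lemma 9.** *If $\varphi(t)=O(t^{-\mu})$ with $\mu>N$, there is a sequence $\varepsilon_n\to0$ such that $R(\hat t,p)\le R^{\rm loc}(p)+\varepsilon_n/p$ on $\mathcal P_n(C)$, for all $p\in(0,1]$.*

**Proof.** Write $r=r_n$. The sites within $2\sqrt n$ of $\mathcal I_n^c$ contribute $O(n^{-1/2})$ to (1). Fix any other site $\mathbf i$, and let $J=\{\mathbf j:\sqrt n/2<\|\mathbf j-\mathbf i\|\le\sqrt n\}$. Let $\nu$ be the law of $(W_{\mathbf i},Y_{\mathbf i})$, and put
$$\hat\nu=\frac1{p|J|}\sum_{\mathbf j\in J\cap\mathcal O}\delta_{(W_{\mathbf j},Y_{\mathbf j})}.$$

Conditioning on $\mathcal O$ shows that the marked field $(Z_{\mathbf j},1_{\{\mathbf j\in\mathcal O\}})$ also satisfies (H₁). Fix a Borel set $A$. The indicators of the events $\{\mathbf j\in\mathcal O,\ (W_{\mathbf j},Y_{\mathbf j})\in A\}$ at two sites at distance $u>4r$ have covariance at most $C(2r+1)^N\varphi(u/2)$. Their sum over $J$ thus has variance $O(r^N|J|)$. Also, $\{\mathbf j\in\mathcal O\}$ is independent of $(W_{\mathbf j},Y_{\mathbf j})$. Bounding the bias by (H₃), we get, uniformly in $A$,
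$$\mathbb E|\hat\nu(A)-\nu(A)|\le e_n/p,\qquad e_n=O\big(r^{N+1}n^{-\gamma/2}+r^{N/2}n^{-N/4}\big).$$

For $y,t\in[0,1]$,
$$\ell(y-t)=\int_0^1\big(\tau1_{\{y>u\}}1_{\{t\le u\}}+(1-\tau)1_{\{y\le u\}}1_{\{t>u\}}\big)\,du.\tag{10}$$
Put $L_\nu(w,t)=\int1_{\{w'=w\}}\ell(y-t)\,d\nu(w',y)$. By (10), $\mathbb E\sup_t|L_{\hat\nu}(w,t)-L_\nu(w,t)|\le e_n/p$. We have $\hat t_{\mathbf i}=T(W_{\mathbf i})$, where $T(w)$ minimizes $L_{\hat\nu}(w,\cdot)$. Hence
$$\mathbb EL_\nu(w,T(w))\le\min_tL_\nu(w,t)+2e_n/p.$$

The variable $T(w)$ depends only on marked sites at distance at least $\sqrt n/2-2r$ from $\mathbf i+B_r$. By (10) and (H₁),
$$\mathbb E\big[1_{\{W_{\mathbf i}=w\}}\ell(Y_{\mathbf i}-T(w))\big]\le\mathbb EL_\nu(w,T(w))+C(2r+1)^N\varphi(\sqrt n/2-2r).$$
There are $\exp O(r^{N+1})=n^{o(1)}$ patterns $w$. Summing over $w$ and averaging over $\mathbf i$ completes the proof. □

**A hidden code.** The negative results use the following construction. Suppose that (3) fails. Then $\varphi>0$, and the integers $k_j=\lceil2\log_2(1/\varphi(2^{j+1}))\rceil$ satisfy $\sum_jk_j2^{-jN}<\infty$. Fix $j_0$ such that
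$$\sigma=\sum_{j\ge j_0}k_j2^{-jN}\le1 .$$
Let $D\ge100$ be a multiple of $5$. Let $\Lambda$ be a cube of side $2^J$ with $J\ge j_0$, and put $M=|\Lambda|$. The dyadic subcubes of $\Lambda$ of side $2^j$, $j_0\le j\le J$, are the *cells of level $j$*.

Give each cell $Q$ of level $j$ an independent uniform *key* $\kappa_Q\in\{0,1\}^{k_j}$. The keys of all the cells contained in a cell $Q$ total at most $\sigma|Q|$ bits. The *address* of a site is $a_{\mathbf i}=(\mathbf i,(\kappa_Q)_{Q\ni\mathbf i})$. A *slot* is a pair $(a,s)$, where $a$ is a possible address and $1\le s\le D$. The slots $(a_{\mathbf i},s)$ are called *active*.

A *table* $v$ assigns to each slot a vector of $\mathbb F_2^{0.8DM}$. Given a table, draw $\theta$ uniformly in this space, independently of the keys, and set
$$\zeta_{\mathbf i}=\big(\langle v(a_{\mathbf i},s),\theta\rangle\big)_{1\le s\le D}\in\mathbb F_2^D,\qquad\mathbf i\in\Lambda .$$
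The table is a parameter of the law of $\zeta$, while $\theta$ and the keys are latent variables. Put $C_0=2/\varphi(2^{j_0})$. Call the table *good* if

(a) $\zeta_E$ is uniformly distributed whenever $|E|\le0.6M$;

(b) $\zeta$ satisfies (6) on $\Lambda$ with constant $C_0$.

Lemma 10 shows that nearly all tables are good. We shall also use tensorization [17]: if the pairs $(A_m,A'_m)$ are independent, the maximal correlation between $(A_m)_m$ and $(A'_m)_m$ is the supremum of those between $A_m$ and $A'_m$.

**Proof of Theorem 3.** Choose an integer $b$ with $10(1-p_0)^b\le\varepsilon/3$. Apply the construction with $D=100$ to the function $\varphi(\cdot+2b)$, for which (3) also fails. Since $\sigma\to0$ as $j_0\to\infty$, we may take $j_0$ so large that
$$\sum_{j\ge j_0}2^{\sigma2^{jN}}(1-p_0/2)^{2^{jN}-1}\le\varepsilon/3.\tag{11}$$

Choose $J$ with $n^{2/3}\le2^J<2n^{2/3}$. Place disjoint translates of $\Lambda$ in $\mathcal I_n$, covering all but a proportion $o(1)$ of it. Give each its own table and independent latent variables. At all other sites of $\mathbb Z^N$, let the $\zeta_{\mathbf i}$ be independent and uniform.

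Let $Y_{\mathbf i}$ be the last bit of $\zeta_{\mathbf i}$, and let $\zeta^-_{\mathbf i}$ be its first $99$ bits. Let $X_{\mathbf i}$ be the image of $\zeta^-_{\mathbf i+B_b}$ under a fixed injection into $[0,1]^d$. The prior $\pi_n$ chooses the tables independently and uniformly among the good ones.

*The assumptions.* Since $Z_E$ is a function of $\zeta_{E+B_b}$, property (b) and tensorization give (6) at distances above $2b$. At smaller distances, (6) holds once $C\ge1/\varphi(2b)$. This implies (H₁). (H₂) holds because the set of values is finite and does not depend on $n$. If $2(r+b)+1\le2^{J-1}$, then by (a) the law of $Z_{\mathbf i+B_r}$ does not depend on $\mathbf i$. Otherwise $r^{N+1}n^{-\gamma}\ge1$ for large $n$. In both cases (H₃) holds.

By Lemma 10, we may compute the average risks with tables chosen uniformly among *all* tables, at a cost of $o(1)$. At the same cost, we may assume that no $\theta$ is zero.

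*An arbitrary predictor.* Given the latent variables, distinct bits of $\zeta$ use distinct entries of the tables. So these bits are independent and fair, and $Y_{\mathbf i}$ is a fair bit independent of $\mathcal D_{\mathbf i}$. A value $t\in[0,1]$ then has expected loss
$$\tfrac12\big(\tau(1-t)+(1-\tau)t\big)\ge\tfrac12\min(\tau,1-\tau).$$

*The oracle.* Let $\mathbf i$ lie in one of the translates, which we call $\Lambda$. The data at intensity $p_0$ reveal $\zeta^-_S$, where $S$ is the set of sites of $\Lambda$ within distance $b$ of $\mathcal O_n\setminus\{\mathbf i\}$. Knowing the table, choose any $(\theta',\kappa')$ that reproduces $\zeta^-_S$, and predict the bit that it gives at $\mathbf i$. An error requires one of three events.

1. $|S|<0.9M$. Each site of $\Lambda$ is outside $S$ with probability at most $(1-p_0)^b$. By Markov's inequality, this event has probability at most $\varepsilon/3$.

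2. $|S|\ge0.9M$ and $\theta'\ne\theta$. For a fixed candidate with $\theta'\neq\theta$, the differences between its bits and the true ones are independent and fair, whether or not the addresses agree. There are at most $2^{81M}$ candidates. So the probability is at most $2^{81M-99\cdot0.9M}=o(1)$.

3. $\theta'=\theta$ and the address of $\mathbf i$ is wrong. Let $Q$ be the largest cell containing $\mathbf i$ whose key is wrong. All candidate addresses in $Q$ are then wrong, and there are at most $2^{\sigma|Q|}$ possibilities for them. A given possibility agrees with the data at each observed site of $Q\setminus\{\mathbf i\}$ with probability at most $1/2$, independently. Averaging over $\mathcal O$ and summing over $Q$ bounds the probability by the left side of (11).

Hence $\int R^*(p_0)\,d\pi_n\le2\varepsilon/3+o(1)$. □

**Lemma 10.** *A uniformly random table is good with probability at least $1-2^{1-0.1DM}$.*

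**Proof.** Regard a set $u$ of slots as a vector over $\mathbb F_2$, and let $v(u)$ be the sum of its table entries. Call $u$ *light* if it is nonempty, involves at most $0.6M$ sites, and all its slots are active for some choice of the keys. Choosing the keys, the sites and then the slots shows that there are at most $2^{2M+0.6DM}\le2^{0.62DM}$ light sets.

Linearly independent sets have independent uniform images. By two union bounds, outside an event of probability
$$2^{(0.62-0.8)DM}+2^{(5\cdot0.62-4\cdot0.8)DM}\le2^{1-0.1DM},$$
the following hold:

(G₁) no light set has image $0$;

(G₂) no five linearly independent light sets have the same image.

Fix such a table. If $|E|\le0.6M$, then by (G₁) the entries of the active slots at sites of $E$ are linearly independent, whatever the keys. This gives (a).

For (b), let $t=\operatorname{dist}(E,E')$. The bound is trivial if $t<2^{j_0}$. Otherwise let $2^j\le t<2^{j+1}$, so that no cell of level $j$ meets both sets. By symmetry, assume $|E|\le M/2$. Write $\kappa=(\kappa',\kappa'')$, where $\kappa''$ consists of the keys of the level-$j$ cells that meet $E$. Then $\zeta_{E'}$ is a function of $(\theta,\kappa')$.

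Let $f(\zeta_E)$ have mean $0$ and variance $1$. For fixed keys, expand it in characters of $\theta$:
$$f(\zeta_E)=\sum_\xi c_\kappa(\xi)(-1)^{\langle\xi,\theta\rangle}.$$
Since $\zeta_E$ is uniform given the keys, $c_\kappa(0)=0$ and $\sum_\xi c_\kappa(\xi)^2=1$. Moreover, $c_\kappa(\xi)\neq0$ only if $\xi=v(u)$ for a nonempty set $u$ of active slots at sites of $E$.

Fix $\xi$. By (G₂), the light sets that lie at sites of $E$ and have image $\xi$ span a space of dimension at most $4$. The pivots of an echelon basis of this space are at most four slots, at sites of $E$. Every nonzero vector of the space contains one of them. So $c_\kappa(\xi)\ne0$ forces one of these slots to be active. Each slot prescribes one of the keys in $\kappa''$, whence
$$\mathbb P\big(c_\kappa(\xi)\neq0\mid\kappa'\big)\le4\cdot2^{-k_j}.$$

By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[\mathbb E\big(f(\zeta_E)\mid\theta,\kappa'\big)^2\Big]=\mathbb E\sum_\xi\mathbb E\big(c_\kappa(\xi)\mid\kappa'\big)^2\le4\cdot2^{-k_j}\,\mathbb E\sum_\xi c_\kappa(\xi)^2=4\cdot2^{-k_j}.$$
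Therefore $\rho(E,E')\le2\cdot2^{-k_j/2}\le2\varphi(2^{j+1})\le C_0\varphi(t)$. □

**Proof of Theorem 5.** (i) Tiling by translates of a cube $B$ and using the chain rule gives $H(Z_B\mid Z_{B^c})\le h|B|\le H(Z_B)$. Thus
$$0\le H(Z_B)/|B|-h\le I(Z_B;Z_{B^c})/|B|,$$
and Lemma 7 applies.

(ii) Put $k=(10N)^N$. Take $D$ in the construction with $0.1D\ge2+\log_2k!$. Take $J$ with $0.6M\ge m$, and fix a good table.

Let $s=\lfloor2^J/(10N)\rfloor$. Attach independent uniform marks in $[0,1]$ to the sites, and let $\Pi$ be the set of $\mathbf z$ whose mark is the largest in $\mathbf z+B_s$. This set is stationary, with intensity $\iota=(2s+1)^{-N}\ge1/M$. Its points are more than $s$ apart, so each site lies in at most $k$ of the blocks $\mathbf z+\Lambda$, $\mathbf z\in\Pi$.

Put an independent copy of $\zeta$ on each block. At a site $\mathbf i$, collect the symbols of the blocks covering it, and add fresh uniform symbols until there are $k$. Let $Z_{\mathbf i}$ be this list in a uniformly random order, chosen independently at each site. The field $Z$ is stationary, with $q=2^{kD}$ values.

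For a finite set $E$, let $T(E)=\{\mathbf z:|E\cap(\mathbf z+\Lambda)|>0.6M\}$. By (a), blocks with $\mathbf z\notin T(E)$ contribute independent uniform symbols on $E$, exactly like the fresh ones. So the law of $Z_E$ given $\Pi$ depends only on $\Pi\cap T(E)$. In particular, $Z_E$ is uniform when $|E|\le m$.

Let $E$ and $E'$ be disjoint, with $\mathbf z\in T(E)$ and $\mathbf z'\in T(E')$. Then
$$1.2M<|(\mathbf z+\Lambda)\cup(\mathbf z'+\Lambda)|\le M\big(1+N\|\mathbf z-\mathbf z'\|2^{-J}\big),$$
so $\|\mathbf z-\mathbf z'\|>2s$. Hence $\Pi\cap T(E)$ and $\Pi\cap T(E')$ are independent, and
$$\operatorname{Cov}\big(f(Z_E),g(Z_{E'})\big)=\mathbb E\operatorname{Cov}\big(f(Z_E),g(Z_{E'})\mid\Pi\big).$$
Given $\Pi$, property (b) and tensorization apply. The Cauchy–Schwarz inequality then yields (6) with constant $C_0$, which does not depend on $m$.

The field is determined by $\Pi$, the orderings, the fresh symbols and the latent variables of the blocks. The latter take at most $(0.8D+1)M$ bits per block. Counting bits per site,
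$$\frac h{\log2}\le1+\log_2k!+(k-\iota M)D+\iota M(0.8D+1)\le kD-0.1D.$$
So we may take $c=1/(10k)$.

Finally, for a cube $B$ and $S=\mathcal O\cap B$, the chain rule gives
$$\sum_{\mathbf i\in S}H(Z_{\mathbf i}\mid Z_{\mathcal O\setminus\{\mathbf i\}})\le H(Z_S)\le H(Z_B).$$
Averaging over $\mathcal O$ and letting $B$ grow, we obtain $p\,\mathbb E_{\mathcal O}H(Z_0\mid Z_{\mathcal O\setminus\{0\}})\le h$. □
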